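# Log-Squared-Time K-Means for 1D Data: Exact Lloyd Fixed Points for Every $k$

Claude

*Autonomous unpublished manuscript*

## Abstract

On sorted one-dimensional data with prefix sums, an iteration of Lloyd's algorithm is cheap, but the number of iterations can be linear in the number of points $n$. Hyun (2024) avoided the iterations for two clusters by a binary search that returns a fixed point in $O(\log n)$ time. This paper avoids them for every number of clusters $k$.

There are three results, all for weighted data. (1) An exact Lloyd fixed point with $k$ nonempty clusters can be found deterministically in $O(\min\{k^2\log^2 n,\ k\log k\log^3 n\})$ time. (2) In $\mathrm{poly}(k,1/\varepsilon)\log^2 n$ time, one can find an exact fixed point whose cost is within a factor $1+\varepsilon$ of the global optimum. (3) For every $k\ge3$, finding any fixed point takes $\Omega(\log^2 n)$ probes, even with randomization. For fixed $k\ge 3$ and fixed $\varepsilon$, both problems therefore have complexity $\Theta(\log^2 n)$.

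**Keywords:** $k$-means clustering, Lloyd's algorithm, one-dimensional clustering, prefix sums, monotone fixed points, query complexity

# 1. Introduction

Clustering on the line is a basic step in scalar quantization. In applications such as the quantization of model weights, one sorted array is clustered many times, on different subranges [1]. Sorting and prefix sums are then paid for once, and the cost of each later clustering is what matters.

Hyun [1] gives two algorithms for this setting. The first runs greedy $k$-means++ with $l$ trials in $O(lk^2\log n)$ time, followed by $i$ Lloyd iterations in $O(ik\log n)$ time. This does not bound the time to convergence by a polylogarithm, since $i$ can be $\Omega(n)$ on the line [4]. The second finds a Lloyd fixed point in $O(\log n)$ time. It applies only to $k=2$ and gives no guarantee on the cost.

We remove both restrictions of the second algorithm. Assume $2\le k<n$, and put
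$$T(k,n)=\min\{k^2\log^2 n,\ k\log k\,\log^3 n\}.$$
All running times exclude sorting and prefix sums. The contributions are as follows.

1. **A fixed-point algorithm for every $k$.**

   **Theorem 1.** *A Lloyd fixed point with $k$ nonempty clusters can be found deterministically in $O(T(k,n))$ time.*

2. **A fixed point that is also nearly optimal.**

   **Theorem 2.** *For $0<\varepsilon\le1$, a Lloyd fixed point with $k$ nonempty clusters and cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found deterministically in $O(k^6\varepsilon^{-2}\,T(k,n))$ time.*

3. **A matching lower bound in $n$.**

   **Theorem 3.** *Let $k\ge3$ and $n\ge2k$. A randomized algorithm that finds a Lloyd fixed point with $k$ nonempty clusters with probability at least $1/2$ on every weighted input makes $\Omega(\log^2 n)$ probes in the worst case.*

The upper bounds do not depend on the spread of the points or on the ratios of the weights. Theorem 3 shows that the $O(\log n)$ bound of [1] cannot be extended to three clusters. The factor $1+\varepsilon$ cannot be dropped either: exact optimization takes $\Omega(n)$ probes even for $k=2$ (Proposition 9).

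# 2. Background

## 2.1 Weighted $k$-Means Clustering

The input consists of points $x_1<\dots<x_n$ with weights $w_i>0$. Repeated values are merged during preprocessing. Let $\mu(a,b)$ be the weighted mean of $x_{a+1},\dots,x_b$, and let $E(a,b)$ be their weighted sum of squared distances to that mean, with $E(a,a)=0$. The mean is nondecreasing in both arguments. The cost $E$ cannot decrease when the interval is enlarged.

A **partition** is an integer vector $0=b_0<b_1<\dots<b_k=n$. Its $j$th cluster consists of $x_{b_{j-1}+1},\dots,x_{b_j}$ and has centroid $\mu_j(b)=\mu(b_{j-1},b_j)$. Its cost is the within-cluster sum of squares
$$\mathrm{WCSS}(b)=\sum_jE(b_{j-1},b_j),$$
whose minimum is $\mathrm{OPT}$. For centers $y_1<\dots<y_k$, write
$$m_j(y)=\frac{y_j+y_{j+1}}2,\qquad \Phi(y)=\sum_i w_i\operatorname{dist}(x_i,y)^2,$$
where $\operatorname{dist}(u,y)=\min_j|u-y_j|$. Inequalities and maxima between vectors are coordinatewise.

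## 2.2 Lloyd's Algorithm

Lloyd's algorithm [2, 3] alternately assigns points to nearest centers and moves centers to centroids. A partition $b$ is a **Lloyd fixed point** if every point belongs to a nearest centroid, that is,
$$x_{b_j}\le m_j(\mu(b))\le x_{b_j+1}\qquad(1\le j<k).\tag{1}$$
In the terminology of [1], every division interval is convergent.

## 2.3 Prefix Sums and Probes

A **probe** of position $i$ returns $x_i$ and the three sums $\sum_{h\le i}w_hx_h^r$ for $r=0,1,2$. Thus $\mu(a,b)$ and $E(a,b)$ take two probes. Probes and real arithmetic have unit cost, as in [1]. Theorem 2 also uses $O(k)$ square roots. The algorithms apply unchanged to any subrange of the array and to the reflected data $-x_n<\dots<-x_1$.

## 2.4 Relevant Works

Global optimization on sorted data takes $O(kn)$ time [5, 6], recently improved to $O(n\log k)$ by Chi and Lian [7]. Guha, Koudas and Shim [8] compute $(1+\varepsilon)$-approximate partitions by sparse dynamic programming on prefix sums. Those partitions need not satisfy (1).

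Since centroids are monotone in the boundaries, (1) can be posed as a Tarski fixed-point problem. General algorithms for that problem include recursive binary search [9], an $O(5^k(\log n)^{\lceil\log k\rceil})$-query algorithm [10], and a $(\log n)^{O(\log^2k)}$-time algorithm [11]. No general algorithm uses only $\mathrm{poly}(k,\log n)$ queries [10]. We use the additional fact that each boundary interacts only with its two neighbors. To our knowledge, no $\mathrm{poly}(k,\log n)$ bound for finding a Lloyd fixed point was previously known.

Several ingredients have earlier sources.

- Guessing one quantizer parameter and deducing the others in order is the shooting method of Max [3] and of Lloyd's Method II [2], designed for densities. Section 3.1 gives a discrete version that ends at an exact solution.
- The grid in Section 3.2 is related to the exponential grids of Har-Peled and Mazumdar [15], and its length scale to the radii of Mettu and Plaxton [16]. The initialization uses parametric search [17, 18] and a dynamic program in the spirit of [8].
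- Lower bounds from nested binary search appear in Kirkpatrick and Snoeyink [12] and Etessami et al. [13]. Our search problem is a variant of the nested ordered search of Phillips [14]. The new step is to realize it by $k$-means instances whose exact prefix sums reveal nothing further.

# 3. Proposed Algorithms and Proofs of Validity

## 3.1 The Fixed-Point Algorithm

### 3.1.1 Definitions and Key Observations

A **chain problem** has integer ranges $[\underline b_j,\overline b_j]$ for $0\le j\le k$. Each range has at most $n$ elements, and ranges $0$ and $k$ have one element each. For $1\le j<k$ there is a constant-time test
$$G_j(a,i,c)\in\{0,1\},$$
defined for $a$ in range $j-1$, $c$ in range $j+1$, and $\underline b_j<i\le\overline b_j$. It is nondecreasing in $a$ and in $c$. No monotonicity in $i$ is assumed. The value $1$ means that boundary $j$ prefers position $i$ to position $i-1$ when its neighbors are at $a$ and $c$. Extend the test by $G_j(a,\underline b_j,c)=1$ and $G_j(a,\overline b_j+1,c)=0$.

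- A vector $v$ satisfies the **lower condition** at $j$ if $G_j(v_{j-1},v_j,v_{j+1})=1$. It satisfies the **upper condition** at $j$ if $G_j(v_{j-1},v_j+1,v_{j+1})=0$.
- It is **stable** if it satisfies both conditions at every $1\le j<k$.
- A **bracket** is a pair $L\le U$ within the ranges such that $L$ satisfies all lower conditions and $U$ satisfies all upper conditions. The pair $(\underline b,\overline b)$ is a bracket. If $L=U$, this vector is stable.
- Given a bracket, a **lower tail** at $s$ is a vector $(v_{s-1},\dots,v_k)$ with $L_j\le v_j\le U_j$ that satisfies the lower conditions at $s,\dots,k-1$. An **upper tail** is defined in the same way with upper conditions.

Raising a neighbor preserves a lower condition, and lowering a neighbor preserves an upper condition. The definition of a chain problem is unchanged when the coordinates are listed in reverse order. Tails of the reversed problem are called **heads**.

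### 3.1.2 Algorithm Description

**Shooting.** A shot at $s$ starts from a pair $(a,e)$ with $L_{s-1}\le a\le U_{s-1}$ and $L_s<e\le U_s$. Put $e_{s-1}=a$ and $e_s=e$. For $j=s,s+1,\dots$:

1. If $G_j(e_{j-1},e_j,L_{j+1})=1$, return $(a,e_s,\dots,e_j,L_{j+1},\dots,L_k)$.
2. If $G_j(e_{j-1},e_j,U_{j+1})=0$, return $(a,e_s-1,\dots,e_j-1,U_{j+1},\dots,U_k)$.
3. Otherwise, use binary search to find the least $e_{j+1}\in(L_{j+1},U_{j+1}]$ with $G_j(e_{j-1},e_j,e_{j+1})=1$.

Lemma 4 shows that step 1 returns a lower tail and step 2 an upper tail. There are two ways to shrink a bracket with shots.

**Sweeping.** Let $s$ be the first coordinate with $L_s<U_s$. Shoot from $(L_{s-1},\lceil(L_s+U_s)/2\rceil)$. Copy a returned lower tail into $L$, or a returned upper tail into $U$. Repeat until $L=U$.

**Splitting.** Let $s$ be the middle coordinate. While $L_s<U_s$, put $e=\lceil(L_s+U_s)/2\rceil$ and do the following.

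1. Keep a lower tail and an upper tail at $s+1$, beginning with $(e,c^-)$ and $(e,c^+)$. Initially they are $(e,L_{s+1},\dots,L_k)$ and $(e,U_{s+1},\dots,U_k)$. While $c^-<c^+$, shoot at $s+1$ from $(e,\lceil(c^-+c^+)/2\rceil)$ and replace the stored tail of the returned type. Let $c$ be the final common value of $c^-$ and $c^+$.
2. Shoot leftwards at $s$ from $(c,e)$. This gives a lower head ending in $(e,c)$ or an upper head ending in $(e-1,c)$.
3. In the first case, join the head to the stored lower tail and make the result the new $L$. In the second case, change the first entry of the stored upper tail to $e-1$, join the head to it, and make the result the new $U$.

Once $L_s=U_s$, recurse on the two sides of $s$.

### 3.1.3 Proof of Validity and Complexity

**Lemma 4.** *In $O(k\log n)$ time, a shot from $(a,e)$ returns a lower tail beginning with $(a,e)$ or an upper tail beginning with $(a,e-1)$.*

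*Proof.* Since $L_k=U_k$, the shot stops at some $t\le k-1$. For $s\le j\le t$ we have $L_j<e_j\le U_j$, so the returned vector lies between $L$ and $U$.

Suppose it stops in step 1. The lower condition holds at $j<t$ by the choice of $e_{j+1}$, and at $t$ by the stopping rule. At $j>t$ it is inherited from $L$, because $e_t\ge L_t$.

Suppose it stops in step 2. For $j<t$, the minimality of $e_{j+1}$ and the failure of step 1 give $G_j(e_{j-1},e_j,e_{j+1}-1)=0$. For $j=t$ we have $G_t(e_{t-1},e_t,U_{t+1})=0$. These values remain $0$ if the first argument is lowered, which gives the upper conditions at $j\le t$. At $j>t$ they are inherited from $U$, because $e_t-1\le U_t$. ∎

**Lemma 5.** *A stable vector of a chain problem can be found in $O(T(k,n))$ time.*

*Proof.* In sweeping, $L_{s-1}=U_{s-1}$. Copying a lower tail into $L$ gives the lower conditions at $j\ge s$. It only raises coordinates, so the conditions at $j<s$ survive. The upper case is symmetric. Each shot thus preserves the bracket and halves the range of coordinate $s$. There are $O(k\log n)$ shots, for a total of $O(k^2\log^2n)$ time.

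In splitting, the two initial tails are valid because $L_s\le e\le U_s$. Step 1 is a binary search that uses $O(\log n)$ shots. In step 3, the head supplies the conditions at $j\le s$ and the tail supplies those at $j>s$. Lowering the first entry of an upper tail preserves its conditions. Hence steps 1–3 preserve the bracket and halve the range of $s$ in $O(k\log^2n)$ time.

Fixing coordinate $s$ therefore takes $O(k\log^3n)$ time. Both conditions at $s$ then hold for every vector between $L$ and $U$, and the two sides are independent chain problems. There are $O(\log k)$ levels of recursion. ∎

### 3.1.4 Application to Clusters

We need a version that keeps all clusters nonempty. For Section 3.2, it also allows lower limits $z$ on the centers and upper limits $V$ on the boundaries.

**Lemma 6.** *Let $p$ be a partition, let $z_1<\dots<z_k$, and let $V_j\ge p_j$ be integers for $1\le j<k$. In $O(T(k,n))$ time one can find a partition $b$ with $p_j\le b_j\le V_j$ such that, for $y=\max(z,\mu(b))$ and each $1\le j<k$:*

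1. *$b_j=p_j$ or $x_{b_j}\le m_j(y)$;*
2. *$b_j=V_j$, or cluster $j+1$ is a singleton, or $x_{b_j+1}\ge m_j(y)$.*

*Proof.* Take $\underline b=p$, $\overline b_0=0$, $\overline b_k=n$, and $\overline b_j=\min(V_j,\overline b_{j+1}-1)$ for $1\le j<k$. Downward induction gives $\overline b\ge p$, and $\overline b$ is strictly increasing.

Define $G_j(a,i,c)=1$ if $i\le a+1$. Otherwise define it to be $0$ if $i\ge c$. In the remaining case $a+1<i<c$, let it be $1$ exactly when
$$2x_i\le\max(z_j,\mu(a,i-1))+\max(z_{j+1},\mu(i,c)).\tag{2}$$
This test is nondecreasing in $a$ and $c$. Let $b$ be a stable vector from Lemma 5.

If $b_j=\overline b_j$, then $b_{j-1}<b_j$ because $\overline b$ is strictly increasing. Otherwise the upper condition forces $b_j+1>b_{j-1}+1$. So $b$ is a partition.

For assertion 1, suppose $b_j>p_j$. If cluster $j$ is a singleton, then $x_{b_j}\le y_j<m_j(y)$. Otherwise the lower condition is (2) at $i=b_j$, and $\mu(b_{j-1},b_j-1)\le\mu_j(b)$ gives the claim.

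For assertion 2, suppose $b_j<V_j$ and $b_j+1<b_{j+1}$. Then $b_j<\overline b_j$, so the upper condition says that (2) fails at $i=b_j+1$. Since $\mu(b_j+1,b_{j+1})\ge\mu_{j+1}(b)$, the claim follows. ∎

**Proof of Theorem 1.** Apply Lemma 6 with $p=(0,1,\dots,k-1,n)$, $z=\mu(p)$ and $V_j=n$. Since $b\ge p$, we have $y=\mu(b)$. The case $b_j=V_j$ cannot occur, and $b_j=p_j$ makes cluster $j$ a singleton. A singleton coincides with its centroid, so it satisfies the inequalities of (1) that concern it. Lemma 6 gives all the others. ∎

For $k=2$, a shot takes constant time and sweeping takes $O(\log n)$ time, as in [1].

## 3.2 The Near-Optimal Fixed-Point Algorithm

The fixed point of Theorem 1 may have high cost. To control the cost, we start from a good partition and let the boundaries advance only as far as the current midpoints, rounded up to a grid. The main difficulty is to make the size of this grid independent of the data.

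### 3.2.1 Definitions and Key Observations

Fix a partition $p$ and centers $z_1<\dots<z_k$. Let $\Lambda$ be the cost of serving cluster $j$ of $p$ from $z_j$, summed over $j$. Then $\Lambda\ge\Phi(z)$, and $\Lambda>0$ because $n>k$. Let $\omega_j$ be the weight of cluster $j$, and put
$$r_j=4\sqrt{\Lambda/\omega_j},\qquad \rho(u)=\min_j\bigl(|u-z_j|+r_j\bigr),\qquad \eta=\frac{\varepsilon}{2300k^2}.$$

**The length scale.** The function $\rho$ is 1-Lipschitz and exceeds $\operatorname{dist}(\cdot,z)$. Bounding $\rho(x_i)$ through the cluster of $x_i$ gives
$$\sum_iw_i\rho(x_i)^2\le2\Lambda+2\sum_j\omega_jr_j^2\le33k\Lambda.\tag{3}$$
Moreover,
$$\Phi(y)\le3\Lambda\quad\Longrightarrow\quad\operatorname{dist}(u,y)\le\rho(u)\ \text{ for all real }u.\tag{4}$$
Indeed, by Markov's inequality, weight at least $3\omega_j/4$ lies within $r_j/2$ of $z_j$. If $\operatorname{dist}(z_j,y)>r_j$, this weight contributes more than $(3\omega_j/4)(r_j/2)^2=3\Lambda$ to $\Phi(y)$. So $\operatorname{dist}(z_j,y)\le r_j$ for every $j$, and (4) follows.

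**The cutoff.** For the analysis only, define
$$\ell(u,v)=\Bigl|\int_u^v\frac{ds}{\rho(s)}\Bigr|,\qquad \varphi(u)=\max\bigl\{0,\ 1-\eta\min_j\ell(u,z_j)\bigr\}.$$
Then $|\varphi(u)-\varphi(v)|\le\eta\,\ell(u,v)$. If $|u-v|=\tau\rho(u)$ with $\tau<1$, the Lipschitz property of $\rho$ gives
$$\ln(1+\tau)\le\ell(u,v)\le\ln\frac1{1-\tau}.\tag{5}$$

**The grid.** From each $z_j$, take $\lceil4/\eta^2\rceil$ steps $u\mapsto u+\eta\rho(u)$. Also take that many steps $u\mapsto u-\eta\rho(u)$ from $z_j$. The visited points are grid points, and they span a closed interval $I_j$. A **gap** is a component $(\alpha,\beta)$ of the complement of $\bigcup_jI_j$. In each bounded gap, add the grid point $\alpha+\frac23(\beta-\alpha)$.

The grid has $O(k/\eta^2)$ points. Let $u^+$ be the least grid point that is at least $u$, or $+\infty$ if there is none.

By (5), each step has $\ell$-length at least $\eta/2$. Every point in the closure of a gap is therefore at $\ell$-distance at least $2/\eta$ from all the $z_j$.

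Call $x$ **fine** if $x\in(u,u']$ for the endpoints $u<u'$ of some step. Such a step has length at most $\eta\rho(x)/(1-\eta)\le2\eta\rho(x)$. Hence
$$x\text{ fine and }m<x\le m^+\quad\Longrightarrow\quad x-m<2\eta\rho(x).\tag{6}$$
If $x$ is not fine, then $x\in(\alpha,\beta]$ for some gap, and $\varphi(x)=0$.

### 3.2.2 Algorithm Description

The procedure **Climb** takes $(p,z)$ with $x_{p_j}\le m_j(z)$ for all $j<k$. Start with $b^0=p$ and $y^0=z$. For $t=0,1,\dots$:

1. Let $V^t_j$ be the number of data points that are at most $m_j(y^t)^+$.
2. Apply Lemma 6 to $(b^t,z,V^t)$ to obtain $b^{t+1}$. Put $y^{t+1}=\max(z,\mu(b^{t+1}))$.
3. If $m_j(y^{t+1})^+=m_j(y^t)^+$ for all $j$, return $b^{t+1}$.

We have $b^0\le V^0$ by hypothesis. Inductively, $b^t$, $y^t$ and $V^t$ are nondecreasing in $t$, and $b^{t+1}\le V^t\le V^{t+1}$. So every call of Lemma 6 is valid.

Every round except the last advances a rounded midpoint. There are thus $O(k^2/\eta^2)$ rounds.

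### 3.2.3 Proof of Validity

**Lemma 7.** *The final centers $y$ of Climb satisfy $\Phi(y)\le(1+\varepsilon)\Lambda$.*

*Proof.* Join $y^0,y^1,\dots$ by straight segments. Along this path the centers remain strictly ordered and each is nondecreasing. Consider any initial portion of the path on which $\Phi\le3\Lambda$, so that (4) is available. We show that $\Phi\le(1+\varepsilon)\Lambda\le2\Lambda$ at its endpoint. By continuity, the path then never reaches $3\Lambda$, and the lemma follows.

**1. A moving center is pulled to the right.** At a point $y$ of the path, abbreviate $m_j=m_j(y)$. Put $m_0=m_0^+=-\infty$ and $m_k=m_k^+=+\infty$, and define
$$P_j=(m_{j-1},m_j],\qquad Q_j=\bigl(\min(m_{j-1}^+,y_j),\ m_j^+\bigr].$$
We claim that whenever $y_j$ is moving,
$$\sum_{x_i\in Q_j}w_i(x_i-y_j)\ge0.\tag{7}$$

Suppose the motion occurs in round $t$, and let $C$ be cluster $j$ of $b^{t+1}$. Since $y_j^{t+1}>y_j^t\ge z_j$, the value $y_j^{t+1}$ is the centroid of $C$. Therefore $\sum_{x_i\in C}w_i(x_i-y_j)\ge0$.

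Every point of $C$ above $y_j$ is at most $m_j(y^t)^+\le m_j^+$, so it lies in $Q_j$. Every data point of $Q_j$ below $y_j$ exceeds $m_{j-1}(y^t)^+$ and is below the centroid of $C$, so it lies in $C$. Replacing $C$ by $Q_j$ thus only adds positive terms and removes nonpositive ones. This proves (7).

**2. A weighted potential.** Let
$$\Psi(y)=\sum_iw_i\varphi(x_i)\operatorname{dist}(x_i,y)^2.$$
Almost everywhere along the path,
$$d\Psi=2\sum_j\sum_{x_i\in P_j}w_i\varphi(x_i)(y_j-x_i)\,dy_j.$$
Add $2\varphi(y_j)\,dy_j$ times (7) for each moving center. This gives $d\Psi\le2\sum_{i,j}w_iD_j(x_i)\,dy_j$, where
$$D_j(x)=\begin{cases}|\varphi(x)-\varphi(y_j)|\,|x-y_j|&x\in P_j\cap Q_j,\\ \varphi(x)(y_j-x)&x\in P_j\setminus Q_j,\\ \varphi(y_j)(x-y_j)&x\in Q_j\setminus P_j,\\0&\text{otherwise.}\end{cases}$$

**3. The error of one point and one center.** Fix $x$ and $j$. We show that
$$\int D_j(x)\,dy_j\le34\eta\rho(x)^2\tag{8}$$
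by treating separately the times at which each case applies. All centers are nondecreasing, so while $m_{j-1}$ or $m_j$ stays in an interval of length $d$, the center $y_j$ moves by at most $2d$.

*(a) $x\in P_j\cap Q_j$.* By (4), $|x-y_j|\le\rho(x)$. By (5), the contribution is at most
$$2\eta\rho(x)^2\int_0^1\ln\frac1{1-\tau}\,d\tau=2\eta\rho(x)^2.$$

*(b) $x\in P_j\setminus Q_j$.* Here $m_{j-1}<x\le m_{j-1}^+$ and $0\le y_j-x\le\rho(x)$. The term vanishes unless $x$ is fine. If $x$ is fine, (6) shows that $y_j$ moves by at most $4\eta\rho(x)$ during these times. The contribution is at most $4\eta\rho(x)^2$.

*(c) $x\in Q_j\setminus P_j$, with $x$ fine.* Here $m_j<x\le m_j^+$, so again $y_j$ moves by at most $4\eta\rho(x)$. By (4),
$$m_j-y_j=\operatorname{dist}(m_j,y)\le\rho(m_j).\tag{9}$$
Together with (6), this gives $x-y_j\le\rho(x)+2(x-m_j)\le2\rho(x)$. The contribution is at most $8\eta\rho(x)^2$.

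*(d) $x\in Q_j\setminus P_j$, with $x$ not fine.* Let $x\in(\alpha,\beta]$ for a gap $(\alpha,\beta)$. Only times with $\varphi(y_j)>0$ matter. There is no grid point in $[m_j,x)$, and $\varphi$ vanishes on the closure of the gap. Hence $\alpha$ is finite and
$$y_j<\alpha<m_j<x.$$

By (9), $\alpha-y_j\le\rho(m_j)-(m_j-\alpha)\le\rho(\alpha)$. Since $\varphi(y_j)>0$, we also have $\ell(\alpha,y_j)>1/\eta$. Then (5) gives
$$\alpha-y_j\ge(1-\exp(-1/\eta))\rho(\alpha)\ge(1-\eta)\rho(\alpha).$$
At all these times, $y_j$ therefore lies in one interval of length $\eta\rho(\alpha)$.

Next we show that $x-\alpha\le3\rho(x)$. Suppose first that $\beta=\infty$ or that $x$ is at most the grid point added in the gap. No $z_h$ lies in the gap, so
$$\rho(x)\ge\min(x-\alpha,\beta-x)\ge(x-\alpha)/2.$$
Otherwise both $m_j$ and $x$ lie beyond the added point, and (9) gives
$$\rho(x)\ge(m_j-\alpha)-(x-m_j)\ge(\beta-\alpha)/3\ge(x-\alpha)/3.$$
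It follows that $\rho(\alpha)\le4\rho(x)$ and $x-y_j\le7\rho(x)$. The contribution is at most $28\eta\rho(x)^2$.

Only one of (c) and (d) applies to a given $x$, so (8) holds. Summing over points and centers yields
$$\Psi(y)-\Psi(z)\le68k\eta\sum_iw_i\rho(x_i)^2.$$

**4. Removing the cutoff.** Write $\operatorname{dist}(x,z)=\tau\rho(x)$, where $\tau<1$. By (4) and (5),
$$(1-\varphi(x))\bigl(\operatorname{dist}(x,y)^2-\operatorname{dist}(x,z)^2\bigr)\le\eta\,(1-\tau^2)\ln\frac1{1-\tau}\,\rho(x)^2\le\eta\rho(x)^2.$$
Adding these terms to the bound on $\Psi$ and using (3), we obtain
$$\Phi(y)-\Phi(z)\le(68k+1)\,\eta\cdot33k\Lambda\le\varepsilon\Lambda.$$
Since $\Phi(z)\le\Lambda$, the proof is complete. ∎

**Lemma 8.** *The output $q$ of Climb has $\mathrm{WCSS}(q)\le(1+\varepsilon)\Lambda$ and satisfies all the right-hand inequalities of (1). If $z=\mu(p)$, it is a Lloyd fixed point.*

*Proof.* The inequalities $x_{b_j^t}\le m_j(y^t)$ hold at $t=0$. They persist by assertion 1 of Lemma 6 and the monotonicity of $y^t$. So the final centers $y$ satisfy $x_{q_j}\le m_j(y)$.

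In the last round, the stopping rule shows that $q_j=V_j^t$ implies $x_{q_j+1}>m_j(y)$. By assertion 2 of Lemma 6, either cluster $j+1$ is a singleton or
$$x_{q_j+1}\ge m_j(y)\ge m_j(\mu(q)).$$
In both cases the right-hand inequality of (1) holds.

In any cluster $j$ that is not a singleton, every point therefore has $y_j$ as a nearest center. Singletons cost zero. Hence $\mathrm{WCSS}(q)\le\Phi(y)$, and Lemma 7 applies.

If $z=\mu(p)$, then $q\ge p$ gives $y=\mu(q)$. The inequalities $x_{q_j}\le m_j(y)$ are then the left-hand inequalities of (1). ∎

### 3.2.4 Initialization

**Estimating the optimum.** Let $\lambda$ be the least possible value of the largest cluster cost. Then
$$0<\lambda\le\mathrm{OPT}\le k\lambda.$$
For any number $\sigma\ge0$, we can decide whether $\sigma\ge\lambda$ in $O(k\log n)$ time, by greedily cutting off $k$ longest intervals of cost at most $\sigma$.

Put $a_0=0$. For $j=1,\dots,k$, let $a_j$ be the largest index with $E(a_{j-1},a_j)<\lambda$. Binary search with the greedy test finds all the $a_j$ in $O(k^2\log^2n)$ time. The definition of $\lambda$ gives $a_k<n$, and
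$$\lambda=\min_jE(a_{j-1},a_j+1).$$
Indeed, every term is at least $\lambda$. If all were larger, the greedy test at $\sigma=\lambda$ would make the same cuts and fail.

**Approximating the optimum.** Put $\delta=\varepsilon\lambda/k$. For integers $0\le t\le k^2/\varepsilon+k$, set $R_0(t)=0$ and
$$R_j(t)=\max_{0\le s\le t}\ \max\{b:\ E(R_{j-1}(t-s),b)\le s\delta\}.$$
The farthest index reachable within a given cost is nondecreasing in the starting index. So $R_j(t)$ is the farthest index reachable by at most $j$ intervals whose costs, rounded up to multiples of $\delta$, total at most $t\delta$.

An optimal partition shows that $R_k(t)=n$ for some $t\le\mathrm{OPT}/\delta+k$. Backtracking from the least $t$ with $R_k(t)=n$ gives at most $k$ centroids $z$ with $\Phi(z)\le(1+\varepsilon)\mathrm{OPT}$. The table takes $O(k^5\varepsilon^{-2}\log n)$ time.

**Obtaining $k$ nonempty clusters.** Repeat the following. If some cell $(m_{j-1}(z),m_j(z)]$ contains no data, delete its center. Otherwise, if there are fewer than $k$ centers, add one of $x_1,\dots,x_k$ that is not yet a center.

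Neither operation increases $\Phi$, and an added center is never deleted. After at most $2k$ operations of cost $O(k\log n)$ each, there are $k$ nonempty cells. They form a partition $p$ with $x_{p_j}\le m_j(z)$ and $\Lambda=\Phi(z)$.

### 3.2.5 Complexity Analysis

**Proof of Theorem 2.** Run the initialization, and then run Climb on $(p,z)$ to obtain $q$. By Lemma 8, $q$ satisfies the right-hand inequalities of (1). After reflecting the data, these say that $(q,\mu(q))$ is a valid input for Climb, with $\Lambda=\mathrm{WCSS}(q)$. Run Climb on this input.

By Lemma 8, the result is a fixed point of cost at most $(1+\varepsilon)^3\mathrm{OPT}$. Replacing $\varepsilon$ by $\varepsilon/7$ gives the stated guarantee.

Each run has $O(k^2/\eta^2)=O(k^6\varepsilon^{-2})$ rounds, and each round calls Lemma 6 once and performs $k-1$ binary searches in the data. Building and merging the grid sequences takes $O(k^2/\eta^2)$ time. So does maintaining the rounded midpoints, since they only advance. These costs and the initialization all fit within $O(k^6\varepsilon^{-2}T(k,n))$. ∎

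The same procedure turns any given centers, such as $k$-means++ seeds, into a fixed point whose cost is at most $1+\varepsilon$ times theirs.

# 4. Lower Bounds

We first treat $k=3$. Every fixed point of the instance will identify a hidden number $t$. Each constant-size piece of information about $t$ is stored in a slot whose position in the array must itself be found by binary search.

## 4.1 Construction

**Two densities.** Fix smooth functions $\psi,\chi:\mathbb R\to[0,1]$ as follows. The function $\psi$ is $0$ on $(-\infty,1/4]$ and $1$ on $[3/4,\infty)$. The function $\chi$ has period $2$, is $0$ within $1/4$ of the even integers, and is $1$ within $1/4$ of the odd integers.

Let $M$ be a large integer, let $g=C_0M^2$ for a large absolute integer constant $C_0$, and let $N=2Mg$. Choose $t$ uniformly from $\{1,\dots,2M-2\}$. On $[0,N]$ define
$$H(s)=-6s^2\psi(s/g-t),\qquad H_A(s)=\chi(s/g)H(s),\qquad H_B=H-H_A,$$
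$$f_A=\tfrac12+H_A''',\qquad f_B=\tfrac12+H_B'''.$$
By the product rule, both third derivatives are $O(N^2/g^3+N/g^2+1/g)=O(1/C_0)$. We choose $C_0$ so that both densities take values in $[1/4,3/4]$.

For $X\in\{A,B\}$ and a polynomial $\pi$ of degree at most two, integration by parts gives
$$\int_0^s\pi f_X=\frac12\int_0^s\pi+\bigl(\pi H_X''-\pi'H_X'+\pi''H_X\bigr)(s).\tag{10}$$
Thus the three prefix moments at $s$ depend only on $H_X$ near $s$.

**Blocks and slots.** The $A$-blocks are the intervals between consecutive even multiples of $g$ in $[0,N]$. The $B$-blocks are those between consecutive odd multiples. The function $H_X$ vanishes within $g/4$ of the endpoints of every $X$-block.

Independently for each block, choose $\nu$ uniformly from $\{1,\dots,M\}$. Divide the block into $M$ consecutive **slots**. Slot $\nu$ is **long**, and all the others are **short**, of length $1/M$. Cut every slot into $2g$ equal **pieces**. For $B$, also cut the two remaining intervals $[0,g]$ and $[N-g,N]$ into unit pieces. Every piece has length at most $1$.

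**The data.** Replace the density on each piece by its two-node Gaussian quadrature rule. This consists of two distinct interior points with positive weights, and it preserves the moments of orders $0,1,2$ [19].

Put $R=N^3$. Place a node $s$ of $A$ at $-R+s$, and a node $s$ of $B$ at $R+s$. Add three **anchors**: points at $-2R$ and $2R$ of weight $4R^2$ each, and a point at $N+12$ of weight $R/2$.

There are $\Theta(M^4)$ points. Any larger number is reached by using more quadrature nodes on the first piece of $B$, where the density is constant. So every large $n$ is attained with $M=\Theta(n^{1/4})$.

## 4.2 Location of the Fixed Points

Consider any fixed point with three nonempty clusters. We show that $\theta=\mu_2/2$ satisfies
$$tg<\theta<(t+1)g.\tag{11}$$

The outer anchors belong to clusters $1$ and $3$. All other points together weigh at most $R$, so $|\mu_1+2R|\le1$ and $|\mu_3-2R|\le1$. Since $\mu_2\in[-R,R+N]$, the first midpoint is negative and the second is at least $(R-1)/2$. Hence the middle anchor belongs to cluster $2$.

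Let $w_A$ be the weight of the $A$-points in cluster $1$, and $w_B$ the weight of the $B$-points in cluster $2$. By (10), the total weight of $A$ is $N/2$. Cluster $2$ therefore has weight $R/2+O(N)$ and first moment
$$\tfrac R2(N+12)-R(N/2-w_A)+Rw_B+O(N^2)=R(6+w_A+w_B)+O(N^2).$$
It follows that $\theta=6+w_A+w_B+O(1/N)$.

Let $F_X(s)$ be the mass of $f_X$ to the left of $s$, where $f_X=0$ outside $[0,N]$. The two midpoints are within $1/2$ of $-R+\theta$ and $R+\theta$. Each piece has mass at most $3/4$, so (1) gives $|w_X-F_X(\theta)|<2$. Consequently
$$|\theta-6-F_A(\theta)-F_B(\theta)|<5.\tag{12}$$

On $[0,N]$, (10) gives $F_A(s)+F_B(s)=s+H''(s)$. This equals $s$ for $s\le tg$, and $s-12$ for $s\ge(t+1)g$. Outside $[0,N]$ the sum is constant on each side. So the expression inside the absolute value in (12) is at most $-6$ when $\theta\le tg$, and at least $6$ when $\theta\ge(t+1)g$. This proves (11).

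## 4.3 Counting Probes

**Proof of Theorem 3.** By (11), a fixed point and two further probes determine $t$. It suffices to bound the success probability of a deterministic algorithm that guesses $t$ with at most $q$ probes on the random instance.

An array index determines its block, slot, piece and node independently of the random choices. With each probe in slot $r$ of a block, we also reveal whether $r<\nu$, $r=\nu$ or $r>\nu$. Equation (10) now has three consequences.

- The total moments of $A$ and of $B$ do not depend on the random choices. Neither does the answer to a probe outside the blocks.
- A short slot lies within distance $1$ of an endpoint of its block, where $H_X$ vanishes. The answer to a probe there depends only on whether $r<\nu$ or $r>\nu$.
- The answer to a probe in a long slot depends only on $\nu$ and on the restriction of $H$ to the block. This restriction has at most four possibilities: $[tg,(t+1)g]$ lies to the left of the block, lies to its right, or is one of its two halves.

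Say that a block is **opened** when its long slot is probed. Let $h=\lfloor\log_4(M/4)\rfloor$.

First fix $t$. Each probe has at most three possible answers, so there are at most $3^q$ possible runs. A run that opens at least $h$ blocks prescribes $h$ of the independent values $\nu$, and has probability at most $M^{-h}$. So at least $h$ blocks are opened with probability at most $3^qM^{-h}$.

Now fix all the values $\nu$ instead. A run is determined by the sequence of four-valued symbols belonging to the blocks it opens. There are fewer than $4^h$ such sequences of length less than $h$. Runs that open fewer than $h$ blocks are therefore correct for fewer than $4^h$ values of $t$.

Combining the two bounds,
$$\Pr[\text{success}]\le3^qM^{-h}+\frac{4^h}{2M-2}\le3^qM^{-h}+\frac14.$$
Success with probability $1/2$ requires $3^q\ge M^h/4$, so $q=\Omega(\log^2M)=\Omega(\log^2n)$. Averaging over random bits extends this to randomized algorithms.

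For $k>3$, start with an instance on $n-k+3$ points and append $k-3$ points one at a time. Suppose the current data lie in $[-D,D]$ and weigh at most $\omega$, with $D$ and $\omega$ independent of the random choices. Append a point at $7D$ of weight $8\omega$.

The last centroid of any partition now exceeds $6D$, so the last midpoint exceeds $D$. In a fixed point the new point is therefore a singleton, and the other clusters form a fixed point of the previous data. Probes of the appended points reveal nothing. Since $n-k+3\ge n/2$, the bound follows. ∎

## 4.4 Exact Optimization

**Proposition 9.** *Finding an optimal partition with probability at least $1/2$ takes $\Omega(n)$ probes, even for $k=2$ and unit weights.*

*Proof.* Let $S_i=-\sqrt{i(n-i)}$ and $x_i=S_i-S_{i-1}$. The points are strictly increasing and sum to zero. Cutting after position $i$ costs
$$\sum_hx_h^2-\frac{nS_i^2}{i(n-i)}=\sum_hx_h^2-n,$$
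so all cuts tie.

Choose uniformly one of $\lfloor n/3\rfloor$ disjoint consecutive triples $(x_a,x_{a+1},x_{a+2})$. The triples with the same sum and sum of squares form a circle. Its tangent at this triple has first coordinate proportional to $x_{a+2}-x_{a+1}\ne0$. So we can decrease $x_a$ slightly while preserving both sums and the order of the data.

This makes the cut after $a$ cheaper. Every optimal cut is now after $a$ or $a+1$, and identifies the triple. Probes outside the triple are unchanged, so $q$ probes succeed with probability at most $(q+1)/\lfloor n/3\rfloor$. ∎

## 4.5 Limitations

The lower bounds concern the sorted array and its three prefix sums. They do not apply to preprocessing that stores other information. Theorem 3 uses unequal weights, and we do not know whether unit weights allow $o(\log^2n)$ probes.

The upper bounds assume exact arithmetic. The fixed point returned need not be the one that Lloyd's iteration would reach from the same start. The polynomial and the constants in Theorem 2 are large and have not been optimized, and no experiments are reported.

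# 5. Conclusion

For every $k$, Lloyd's iterations on sorted one-dimensional data can be replaced by a search whose time is nearly linear in $k$ and polylogarithmic in $n$. At an additional cost polynomial in $k$ and $1/\varepsilon$, the resulting fixed point is within a factor $1+\varepsilon$ of the optimum. For each fixed $k\ge3$, the dependence $\log^2n$ is optimal for weighted data. It remains open whether $O(k\log^2n)$ time suffices to find a fixed point.
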